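# The Price of a Public Estimator: Three Regret Regimes in Blockchain-based Robust Multi-agent Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the blockchain-based bandit problem of Xu and Klabjan, in which $h$ of $M$ participants are honest, a smart contract publishes one estimator $\tilde\mu$ of the $K$ arm means, and honest participants pay the distance-based cost $\min_i|\tilde\mu_i-\mu_i|^6$. The existing logarithmic regret bounds for a malicious majority rest on structural assumptions about the attacks, and removing these assumptions was left open. We determine the optimal order of the regret without them. It is $\log T$ if $h>M/2$, $(hT)^{1/4}$ if $M/(K+1)<h\le M/2$, and $hT$ if $h\le M/(K+1)$. The lower bounds hold for every protocol, on instances with constant gaps, against participants who never forge or equivocate. One protocol, which does not know $h$, attains all three rates, and its leading constant in the middle regime does not depend on $M$. If the cost is waived on blocks that use only honest estimators, as in the original mechanism, the rates in $T$ are unchanged except possibly at two values of $h$. We also treat every exponent in place of 6 and every order statistic in place of the minimum.

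## 1 Introduction

In the multi-armed bandit (MAB) problem, a player repeatedly pulls one of $K$ arms and competes with the best arm. The optimal regret on a fixed instance is logarithmic in the horizon $T$ (Lai and Robbins, 1985). In robust multi-agent MAB, several participants face the same arms and share information, while some of them are malicious. This problem has been studied with adversarial rewards (Awerbuch and Kleinberg, 2008) and with stochastic rewards (Vial et al., 2021; Zhu et al., 2023; Hu et al., 2025). In the stochastic formulations, an honest participant can ignore everyone else and still obtain $O(\log T)$ regret. Malicious participants therefore affect only the coefficient of $\log T$.

Xu and Klabjan (2024) introduce a formulation in which ignoring the others is not enough. The participants maintain a validated estimator on a blockchain, and the honest ones pay for its error. For a cost with exponent 6, their Theorem 2 gives $O(\log T)$ regret when at least half of the participants are honest. Their Theorems 3 and 4 extend this to a quarter and to any number of honest participants. Both extensions restrict the attacks so that truthful estimators remain a majority of those being aggregated.

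This leaves three questions. First, can the restrictions be removed, as their conclusion proposes? Second, if not, what regret is achievable against an unrestricted malicious majority? Third, is the exponent 6, which is tight for their analysis, needed by the problem? To our knowledge, no lower bound for this cost beyond the classical $\Omega(\log T)$ is known, and no sublinear upper bound is known for an unrestricted majority. Recent work on heavy corruption in neighboring models adds verified observations (Shi, 2026) or assumes a rational adversary (Akbari Nodehi et al., 2026). We use neither.

Two other lines of work are close to ours. List-decodable learning copes with a malicious majority by returning several candidates (Balcan et al., 2008; Charikar et al., 2017; Diakonikolas et al., 2018), but its samples carry no regret. The conflict between regret and estimation accuracy is known for a single player (Erraqabi et al., 2017; Simchi-Levi and Wang, 2023), where the objective explicitly asks for estimates of suboptimal arms. Our cost asks for only one accurate coordinate, and the best arm supplies one for free. Any need to estimate a suboptimal arm accurately is created by the adversary.

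Our main contribution is the optimal order of the regret under the cost $\min_i|\tilde\mu_i-\mu_i|^p$, for every $p>0$:

| Honest participants | $p=6$ | General $p$ |
|---|---|---|
| $h>M/2$ | $\log T$ | $\log T$ if $p\ge2$, and $T^{1-p/2}$ if $p<2$ |
| $M/(K+1)<h\le M/2$ | $(hT)^{1/4}$ | $(hT)^{2/(p+2)}$ |
| $h\le M/(K+1)$ | $hT$ | $hT$ |

Thus the restrictions cannot be removed at logarithmic regret, but sublinear regret survives down to a threshold set by the number of arms. The reason is that the $K$ coordinates of one estimator can serve as a list. In the middle regime, the leading term per honest participant is $T^{1/4}h^{-3/4}$ for $p=6$. Cooperation therefore still helps against a malicious majority, even one participant above the threshold.

Section 2 formulates the problem and Section 3 describes the protocol. Section 4 states the regret bounds, Section 5 treats other costs, and Section 6 concludes. Complete proofs are in the Appendix.

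## 2 Problem Formulation

There are $K\ge2$ arms, $M$ participants and $T\ge2$ time steps. The honest set $M_H$, of size $h\ge1$, is fixed before the game, and its complement is $M_A$. The rewards of arm $i$ are i.i.d. in $[0,1]$ with mean $\mu_i$, and all pulls are independent. The best arm $i^*$ is unique, and $\Delta=\min_{i\ne i^*}(\mu_{i^*}-\mu_i)$.

A protocol consists of programs for the participants and for a smart contract. It may depend on $K,M,h,T,p$, but not on $M_H$ or the instance. Synchronous authenticated messages may be exchanged at any time. The contract follows its program and can toss fresh coins. Its only inputs are messages, so the rewards recorded on the chain are self-reported. An adversary controls $M_A$ and knows the instance and the whole past, but not future coins or rewards.

At step $t$, each participant $m$ selects an arm $a_m^t$. The contract then outputs an approval bit $b_t$, an estimator $\tilde\mu(t)\in\mathbb R^K$, and a nonempty set $B_t$ of contributors. The participants receive and observe their rewards if and only if $b_t=1$.

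**Cost Mechanism.** Each approved block costs every honest participant
$$c_t=\mathrm{Dist}(\tilde\mu(t),\mu),\qquad \mathrm{Dist}(x,\mu)=\min_i|x_i-\mu_i|^p .$$
As in Section 2 of Xu and Klabjan (2024), costs are revealed only after the game. The regret is
$$R_T=E\sum_{t=1}^T\sum_{m\in M_H}\Big(\mu_{i^*}-b_t\big(\mu_{a_m^t}-c_t\big)\Big).$$
Let $R_T^*$ be the infimum over protocols of the supremum of $R_T$ over honest sets of size $h$, adversaries, and instances with $\Delta\ge1/4$. Because the gap is constant, no polynomial lower bound below comes from nearly tied arms.

**Waiver.** Algorithm 5 of Xu and Klabjan (2024) charges nothing when $B_t\subseteq M_H$. We write $R_T^w$ and $R_T^{w*}$ for the quantities obtained by replacing $c_t$ with $c_t1\{B_t\not\subseteq M_H\}$. We impose no relation between $B_t$ and $\tilde\mu(t)$, which only strengthens our lower bounds. Clearly $R_T^w\le R_T$.

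This formulation grants the honest participants a perfect consensus layer. It retains the requirement that the chain present one estimator to the environment without being told who is honest.

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $K$ and $p$. We set
$$\beta=\frac2{p+2},\qquad \Lambda=\log(2KMT),\qquad \Psi(y)=\sum_{t=1}^T\min\{1,y/t\}^{p/2}.$$
For $y\ge1$, we have $\Psi(y)\lesssim y$ if $p>2$, $\Psi(y)\lesssim y\log T$ if $p=2$, and $\Psi(y)\lesssim y^{p/2}T^{1-p/2}$ if $p<2$.

## 3 Methodologies

Our protocol, BC-List, runs in epochs of scale $\tau=2,4,8,\dots$, where the epoch of scale $\tau$ has $2\tau$ steps. Each epoch computes a vector in $[0,1]^K$, which is published throughout the next epoch. Unassigned coordinates, including all those published in the first epoch, equal $1/2$. Every block is approved, and $B_t$ contains everyone.

**Arm Selection.** A participant makes an *ordinary* pull unless a committee requests a pull from it. Ordinary pulls follow successive elimination (Even-Dar et al., 2006) on the participant's own ordinary rewards. Let $\rho(s)=\sqrt{\Lambda/s}$. The participant sweeps repeatedly through its active arms. After sweep $s$, it discards those whose average is more than $2\rho(s)$ below the largest active average.

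**Broadcasting.** All pulls in the first half of an epoch are ordinary. At mid-epoch, a participant that has a single active arm $a$, and at least $\tau/2$ ordinary rewards from it, reports $(a,y)$. Here $y$ is the average of the first $\tau/2$ of those rewards. The contract accepts at most one report in $[K]\times[0,1]$ from each participant.

**Aggregation.** Two reports are *adjacent* if they name the same arm and their values differ by at most $2\rho(\tau/2)$. A report is *dense* if it is adjacent to more than $M/(K+1)$ reports, itself included. A *cluster* is a connected component of the graph on dense reports that has more than $M/(K+1)$ members. We identify reports with their senders.

**Coordinate Allocation.** For each arm named by some cluster, a largest cluster naming it becomes its *owner*. That coordinate is set to a median of the owner's values. Each remaining cluster $Q$ receives its own set of
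$$k_Q=\left\lfloor\frac{(K+1)|Q|}{M}+\frac1{K+1}\right\rfloor$$
unowned coordinates. Lemma 1 shows that there are enough coordinates.

**Committee Selection.** For each non-owner $Q$, the contract runs $\mathrm{Decode}(Q,k_Q,\gamma,n)$ from Algorithm 1, with
$$\gamma=(K+1)^{-3},\qquad n=\big\lfloor\min\{(M\tau)^\beta,\ \tau/(KA)\}\big\rfloor .$$
Here $A$ is the constant of Lemma 2, and this stage is skipped if $n=0$. The requested pulls are scheduled one per step. There are at most $KAn\le\tau$ of them, so they fit in the second half of the epoch.

**Global Update.** Decode returns at most $k_Q$ vectors. Each returned vector $z$ is matched to a different coordinate $i$ allocated to $Q$, and that coordinate is set to $z_i$.

> **Algorithm 1: $\mathrm{Decode}(Q,k,\gamma,n)$**
>
> Let $D=1+\lceil p\log n\rceil$ and $d_{D+1}=1$. For $1\le r\le D$, let
> $$\eta_r=\frac{\gamma}{2r^2},\quad s_r=\Big\lceil\frac r{\eta_r^2}\Big\rceil,\quad n_r=\Big\lceil\frac n{r^2s_r}\Big\rceil,\quad \sigma_r=\sqrt{\frac{r+\log(2Ks_r)}{n_r}},\quad d_r=2s_r\sigma_r .$$
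> Create a root at level $D+1$ with members $Q$, weight $1$ and center $(\frac12,\dots,\frac12)$.
>
> For $r=D,\dots,1$, process each node of level $r+1$, with members $S$, weight $w$ and center $z$, as follows.
>
> 1. Fill $s_r$ seats by independent uniform draws from the multiset $S$.
> 2. For each seat, its holder makes $n_r$ fresh pulls of every arm and reports the vector of averages. A report that is missing or outside $[0,1]^K$ is replaced by $0$.
> 3. Join two seats if their reports are within $2\sigma_r$ in the sup norm.
> 4. Each connected component $S'$ with $w|S'|/s_r>1/(k+1)$ becomes a child at level $r$, with members $S'$ and weight $w|S'|/s_r$. Its center is its first report, with coordinate $i$ clipped to $[z_i-d_{r+1},z_i+d_{r+1}]$.
>
> Return the centers of the leaves.

Large committees locate the candidates coarsely, and small committees refine them. This avoids the logarithmic loss that a single committee would incur.

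Several ingredients are familiar. Random and successively shrinking committees appear in Chen and Micali (2019) and Feige (1999). Counting disjoint dense neighborhoods and branching over subsets of reports are standard in list decoding (Diakonikolas et al., 2018). The clipping is in the spirit of Lepski (1990). What we add is the coordinate allocation and a weighted committee tree whose sample cost does not depend on $|Q|$.

## 4 Regret Analysis

### 4.1 $|M_A|<\frac12M$ with distance-based cost

We begin with an honest majority.

**Theorem 1.** *If $h>M/2$, then on every instance and against every adversary, BC-List satisfies*
$$R_T\lesssim h\Lambda/\Delta^2+h\Psi(\log(3h)).$$
*For every $h\le M$, we have $R_T^*\gtrsim\max\{\log(hT/8),(hT)^{1-p/2}\}$.*

*Proof sketch.* The honest participants lie in the largest cluster. That cluster owns the best arm, and its median lies between two honest values. The lower bounds express the usual limits on identifying the best arm and on estimating a mean. ∎

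**Remark.** With an honest majority, logarithmic regret is possible exactly when $p\ge2$. The exponent 6 can be lowered to 2 and no further.

### 4.2 $\frac12M\le|M_A|<\frac K{K+1}M$ with distance-based cost

Our main result concerns the intermediate regime.

**Theorem 2.** *(a) If $h\le M/2$, then $R_T^*\gtrsim(hT)^\beta$. Moreover, for every sequence of protocols indexed by $T$, there are a fixed instance with $\Delta\ge1/4$, a fixed honest set and an adversary for which $R_T\gtrsim(hT)^\beta$ for infinitely many $T$.*

*(b) If $h>M/(K+1)$, then on every instance and against every adversary, BC-List satisfies*
$$R_T\lesssim(hT)^\beta+h\Lambda/\Delta^2+h\Psi(\Lambda).$$

Since $1-p/2<\beta$ for all $p>0$, the last two terms are of lower order in $T$. For $p=6$ and $M/(K+1)<h\le M/2$, the theorem reads
$$(hT)^{1/4}\ \lesssim\ R_T^*\ \lesssim\ (hT)^{1/4}+h\log(MT).$$

*Proof sketch.* For (a), $h$ malicious participants follow the protocol on a fictitious instance with the same best arm but a different best mean. The best arm's coordinate can satisfy only one of the two groups. The other group must estimate a suboptimal arm. With $n$ pulls it loses about $n+hTn^{-p/2}$, and the contract cannot tell which group is honest.

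For (b), the honest participants lie in one cluster. If that cluster is not an owner, the allocation gives it enough coordinates for list decoding with a constant margin. Decode then achieves the same trade-off. ∎

**Remark.** The attack sends no conflicting messages and forges nothing, so signatures and blocklists for equivocation do not affect it. Some restriction on the attacks is therefore necessary in Theorems 3 and 4 of Xu and Klabjan (2024). Section 4.4 confirms this under their waiver.

**Remark.** Part (b) needs no margin between $h/M$ and $1/(K+1)$. An owner uses only one coordinate however large it is, and this creates the slack that small committees need. Theorem 5(d) shows that the analogous statement fails for the maximum error.

### 4.3 $|M_A|\ge\frac K{K+1}M$ with distance-based cost

**Theorem 3.** *If $h\le M/(K+1)$, then $hT\lesssim R_T^*\le2hT$.*

*Proof sketch.* The adversary simulates $K$ fictitious groups. The $K+1$ instances are separated in every coordinate, so one of them is left without an accurate coordinate at each step. ∎

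### 4.4 Any $M_A$ with the waiver

All the upper bounds above hold for $R_T^w$. The lower bounds transfer as follows.

**Theorem 4.** *Let $h<g\le M$ be integers and let $\kappa=\frac hg(1-\frac hg)$. Then*
$$R_T^{w*}\gtrsim\kappa\max\{\log(gT/8),(gT)^{1-p/2}\}.$$
*If $g\le M/2$, then $R_T^{w*}\gtrsim\kappa(gT)^\beta$. If $g\le M/(K+1)$, then $R_T^{w*}\gtrsim\kappa gT$.*

*Proof sketch.* The adversary hides $g-h$ participants, who behave honestly, among the honest ones. Any set $B_t$ then contains a malicious participant with probability at least $1-h/g$. ∎

**Remark.** Take $g=h+1$. Whenever some participant is malicious, the orders in $T$ in our table hold under the waiver, except possibly for $h=\lfloor M/2\rfloor$ and $h=\lfloor M/(K+1)\rfloor$.

## 5 Other Cost Measures

### 5.1 Accuracy on several arms

An application may require more than one accurate coordinate. Let the cost be the $q$-th smallest of the numbers $|\tilde\mu_i(t)-\mu_i|^p$, so that $q=K$ gives the maximum error.

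**Theorem 5.** *Let $2\le q\le K$ and $k=\lfloor K/q\rfloor$.*

*(a) For every $h\le M$, we have $R_T^*\gtrsim(hT)^\beta$.*

*(b) If $h/M\ge\frac1{k+1}+\gamma$ with $\gamma>0$, then some protocol satisfies*
$$R_T\le C(K,p,\gamma)\big((hT)^\beta+h\Lambda/\Delta^2+h\Psi(1)\big).$$

*(c) If $h/M\le\frac1{k+1}$, then $R_T^*\gtrsim hT$.*

*(d) If $q=K$ and $M=2h-1$, then $R_T^*\gtrsim hT^\beta$.*

Together with Section 4, this shows for every $1\le q\le K$ that sublinear regret is possible exactly when $q\lfloor M/h\rfloor\le K$. Only $q=1$ admits logarithmic regret.

### 5.2 Constant cost

**Proposition 6.** *Let $c_t=c>0$, with the waiver. For every protocol and instance, some honest set and adversary give*
$$R_T^w\ge hT\min\{\mu_{i^*},\,c(1-h/M)\}.$$

*Proof.* Let everyone follow the protocol on the true instance, and draw $M_H$ uniformly among sets of size $h$. The execution is independent of $M_H$. A rejected block costs $h\mu_{i^*}$. Given the execution, an approved block has $B_t\not\subseteq M_H$ with probability at least $1-h/M$, since $B_t$ is nonempty. Summing over $t$ proves the bound on average over $M_H$, and hence for some $M_H$. ∎

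Xu and Klabjan (2024, Section 4.6) anticipate this obstruction informally. The proposition shows that one malicious participant suffices. Under the charging rule of their Algorithm 5, their logarithmic bound for constant cost and $|M_A|\le M/3$ therefore also needs an additional assumption. Trimming keeps the retained values within the honest range, but it need not remove the malicious senders.

## 6 Conclusion and Future Work

Once honest participants pay for a public estimator, the number of malicious participants determines the growth rate of the regret. For the distance-based cost, the transitions occur at honest fractions $1/2$ and $1/(K+1)$, and one protocol attains the optimal rate in each regime.

We have not determined the optimal dependence on $K$, the optimal dependence on $h$ and $\Delta$ in the honest-majority regime, or the two boundary cases under the waiver. It would also be interesting to know how many verified rewards the contract needs to restore logarithmic regret.

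## Appendix: Proofs of Results in Sections 4 and 5

Besides Hoeffding's and Pinsker's inequalities, we use two standard facts (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

- For every event $F$, $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.
- If two adaptive experiments differ only in one Bernoulli source, with means $u$ and $u'$, then $\mathrm{KL}(P\|P')$ equals $\mathrm{kl}(u,u')$ times the expected number of samples from that source under $P$.

### Lemmas for the upper bounds

**Lemma 1.** *In every epoch, whatever the reports:*

*(i) there are at most $K$ clusters, and they require at most $K$ coordinates in total;*

*(ii) the values in a cluster span at most $6K\rho(\tau/2)$;*

*(iii) if $h>M/(K+1)$ and a non-owner $Q$ contains $M_H$, then $h/|Q|\ge\frac1{k_Q+1}+(K+1)^{-3}$.*

*Proof.* Put $\delta=1/(K+1)$ and $u_Q=(K+1)|Q|/M$. Each $u_Q$ exceeds 1 and $\sum_Qu_Q\le K+1$, so there are at most $K$ clusters.

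(i) If every non-owner has $k_Q=1$, we are done. Otherwise some non-owner has $u_Q\ge2-\delta$. The owner $O$ of the arm it names is at least as large, so its demand is $1\le u_O-1+\delta$. Every other cluster $Q'$ demands at most $u_{Q'}+\delta$. The total demand is an integer no larger than $(K+1)-1+K\delta<K+1$.

(ii) Write $\rho=\rho(\tau/2)$. Consecutive sorted values in a cluster differ by at most $2\rho$. Starting from the smallest value, repeatedly select the first value that exceeds the last selected one by more than $4\rho$. Each jump is at most $6\rho$. The selected reports are dense and have disjoint neighborhoods, so there are at most $K$ of them. The span is at most $6\rho(K-1)+4\rho$.

(iii) We have $h/|Q|>1/u_Q$ and $k_Q+1>u_Q+\delta$. Both $u_Q$ and $k_Q+1$ are at most $K+1$, the latter by (i). Hence
$$\frac1{u_Q}-\frac1{k_Q+1}>\frac{\delta}{(K+1)^2}.\qquad∎$$

**Lemma 2.** *For each $\gamma\in(0,1)$ there is a constant $A=A(K,p,\gamma)\ge1$ with the following property. For $1\le k\le K$ and $n\ge1$, $\mathrm{Decode}(Q,k,\gamma,n)$ always requests at most $An$ pulls and returns a list $\mathcal L\subset[0,1]^K$ of size at most $k$. If the honest fraction of $Q$ is at least $\frac1{k+1}+\gamma$, then, conditionally on the history before the call,*
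$$E\min_{z\in\mathcal L}\|z-\mu\|_\infty^p\le An^{-p/2}.$$

*Proof.* In this proof, $C$ denotes constants depending on $K,p,\gamma$. The definitions give
$$s_r\le Cr^5,\qquad d_r\le Cr^9/\sqrt n,\qquad \sum_r\eta_r<\gamma .$$

The weights of a node's children sum to at most its own weight, and every node has weight above $1/(k+1)$. Hence every antichain of the tree has at most $k$ nodes. This bounds both the number of leaves and the size of each level. The number of pulls is therefore at most
$$kK\sum_{r=1}^Ds_rn_r\le K^2(2n+CD^6)\le Cn .$$
Clipping toward a center in $[0,1]^K$ keeps a report in $[0,1]^K$.

The *honest weight* of a node is its weight times the honest fraction of its members, counted with multiplicity. Call a node of level $r$ *faithful* if its center is within $d_r$ of $\mu$ in the sup norm and its honest weight is at least
$$\frac1{k+1}+\gamma-\sum_{u=r}^D\eta_u .$$
The root is faithful.

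Condition on the history before a faithful node of level $r+1$ is processed. Let $w$ be its weight and $\alpha$ its honest fraction. By Hoeffding's inequality:

- the honest fraction of its new seats is at least $\alpha-\eta_r$, except with probability $e^{-2s_r\eta_r^2}\le e^{-r}$;
- all its honest seats report within $\sigma_r$ of $\mu$, except with probability $2Ks_re^{-2n_r\sigma_r^2}\le e^{-r}$.

Suppose both events hold. Then all these honest seats lie in one component, whose honest weight is at least $w\alpha-\eta_r>1/(k+1)$. This component becomes a child. By connectivity, each of its reports is within $\sigma_r+2\sigma_r(s_r-1)\le d_r$ of $\mu$. The clipping box contains $\mu$, so clipping does not increase this distance. Thus the node has a faithful child with probability at least $1-2e^{-r}$.

Start at the root and move to the first faithful child for as long as one exists. Let $r_0$ be the level at which this stops. Then $P(r_0=r)\le2e^{1-r}$ for every $r$.

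If $r_0\le D$, the clipping rule places every leaf at or below the stopping node within $d_{r_0}+\sum_{u=2}^{r_0}d_u\le Cr_0^{10}/\sqrt n$ of $\mu$. If $r_0=D+1$, the error is at most 1. Therefore
$$E\min_{z\in\mathcal L}\|z-\mu\|_\infty^p\le Cn^{-p/2}\sum_{r\ge1}r^{10p}e^{-r}+2e^{-D}\le Cn^{-p/2}.\qquad∎$$

### Lemmas for the lower bounds

We use a simulation argument of the kind familiar from consensus (Fischer et al., 1986) and list decoding (Charikar et al., 2017).

Fix disjoint groups $G_1,\dots,G_J$ of size $g\ge h$. Fix Bernoulli instances $\mu^1,\dots,\mu^J$ whose means and gaps are all at least $1/4$. In the *group experiment*, the members of $G_j$ run the honest program with rewards drawn from $\mu^j$, and everyone else is silent. Let $N_j$ count the selections by $G_j$ of arms that are suboptimal for $\mu^j$, and put
$$\ell_j=N_j+g\sum_{t=1}^T\min\{1,\mathrm{Dist}(\tilde\mu(t),\mu^j)\}.$$

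**Lemma 3.** *For each $j$, there are an honest set and an adversary such that, on the instance $\mu^j$,*
$$R_T\ge\tfrac14E\ell_j\ \text{ if } g=h,\qquad R_T^w\ge\tfrac14\tfrac hg\big(1-\tfrac hg\big)E\ell_j\ \text{ if } g>h .$$
*This holds for any nonnegative function $\mathrm{Dist}$.*

*Proof.* Let the true instance be $\mu^j$ and let $M_H$ be any $h$-element subset of $G_j$. The adversary reproduces the group experiment by generating its participants' rewards itself. Since costs are not observed, the law of the execution does not depend on $j$ or $M_H$.

Let $\chi_t=1$ without the waiver, and $\chi_t=1\{B_t\not\subseteq M_H\}$ with it. The regret of an honest participant $m$ at step $t$ is at least
$$\tfrac14\big(1\{a_m^t\ne i^*\}+\chi_t\min\{1,c_t\}\big).\tag{1}$$
For $b_t=1$ this follows from the gap. For $b_t=0$ the regret is $\mu^j_{i^*}\ge1/2$. Summing (1) proves the case $g=h$.

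For $g>h$, average over a uniformly chosen $M_H\subset G_j$. Given the execution, each member of $G_j$ is honest with probability $h/g$, and $\chi_t=1$ with probability at least $1-h/g$. The average regret is thus at least
$$\tfrac14E\Big[\tfrac hgN_j+h\big(1-\tfrac hg\big)\sum_t\min\{1,c_t\}\Big]\ge\tfrac14\tfrac hg\big(1-\tfrac hg\big)E\ell_j.\qquad∎$$

**Lemma 4.** *Draw all the means in the group experiment independently, where some may be constants. Suppose that $\mu_i^j$ is uniform on an interval $I\subset[1/4,3/4]$ of length $1/8$. Let $N_{j,i}$ be the number of rewards of arm $i$ delivered to $G_j$. Then for every $t$, every integer $n\ge1$ and every $\epsilon>0$,*
$$P\big(N_{j,i}\le n,\ |\tilde\mu_i(t)-\mu_i^j|\le\epsilon\big)\le32\epsilon\sqrt n .$$

*Proof.* Generate in advance one reward sequence for each group and arm, to be consumed in order of time and then of participant label. Condition on the protocol's coins and on all sequences other than that of $(j,i)$. These are independent of $\mu_i^j$ and its sequence.

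For $y\in\{0,1\}^n$, let $\phi(y)$ be the value of $\tilde\mu_i(t)$ when this sequence is $y$ followed by zeros. On $\{N_{j,i}\le n\}$, the actual output is $\phi$ of the first $n$ entries. Writing $P_u$ for the law of $n$ Bernoulli$(u)$ variables, the probability is at most
$$8\sum_y\int_IP_u(y)\,1\{|\phi(y)-u|\le\epsilon\}\,du\le16\epsilon\sum_y\max_{u\in I}P_u(y).$$

The last sum is that of Shtarkov (1987), and we bound it directly. For any $u_0\in I$, we have $\max_uP_u(y)\le P_{u_0}(y)+\int_I|\partial_uP_u(y)|\,du$. Moreover,
$$\sum_y|\partial_uP_u(y)|=\frac{E|\mathrm{Bin}(n,u)-nu|}{u(1-u)}\le\sqrt{\frac n{u(1-u)}}\le\sqrt{\frac{16n}3}.$$
The sum is therefore at most $1+\sqrt{n/12}\le2\sqrt n$. ∎

We prove the lower bounds on $E\ell_j$ for a general group size $g$. Theorems 1–3 follow from Lemma 3 with $g=h$.

### Proof of Theorem 1

**Burn-in.** This step assumes only $h>M/(K+1)$. Generate each honest participant's ordinary rewards in advance, separately for each arm. Let $\mathcal E$ be the event that, for every honest participant, arm and $s\le T$, the average of the first $s$ rewards is within $\rho(s)$ of the mean. Then
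$$P(\mathcal E^c)\le2KMTe^{-2\Lambda}=\frac1{2KMT}.$$
The regret of a step lies in $[0,2h]$, so $\mathcal E^c$ contributes at most 1.

On $\mathcal E$, the best arm is never discarded, and every other arm is discarded once $4\rho(s)<\Delta$. Each honest participant thus finishes elimination within $\tau_0=17K\Lambda/\Delta^2$ ordinary pulls. Suboptimal ordinary pulls contribute at most $h\tau_0$.

Call an epoch *mature* if $\tau\ge\tau_1=\max\{2\tau_0,KA\}$. The epochs up to and including the first mature one have at most $8\tau_1$ steps, and they contribute at most $16h\tau_1$. All contributions so far total $\lesssim h\Lambda/\Delta^2$.

It remains to bound, for each mature epoch with $\tau\le T$, the honest committee pulls and the cost of the vector it computes. That vector is published for at most $4\tau$ steps.

On $\mathcal E$, each honest $m$ reports $(i^*,y_m)$ in a mature epoch, with $|y_m-\mu_{i^*}|\le\rho(\tau/2)$. These $h>M/(K+1)$ reports are pairwise adjacent, so they lie in one cluster $Q_H$. We also use the following bound, where the sum is over scales $\tau\le T$:
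$$\sum_\tau\tau\min\{1,y/\tau\}^{p/2}\le2\Psi(y).\tag{2}$$
It follows by comparing each term with the terms of $\Psi(y)$ for $\tau/2<t\le\tau$.

**Upper bound.** If $h>M/2$, then $Q_H$ is the largest cluster and owns $i^*$. No honest participant makes a committee pull. Honest values form a strict majority of $Q_H$, so its median has error at most $\max_{m\in M_H}|y_m-\mu_{i^*}|$.

Regard each $y_m$ as the average of the first $\tau/2$ pre-generated rewards of arm $i^*$. The maximum then exceeds $x$ with probability at most $2he^{-\tau x^2}$. Integrating this tail shows that its $p$-th moment is $\lesssim\min\{1,\log(3h)/\tau\}^{p/2}$. Multiplying by $4h\tau$ and applying (2) gives the claim.

**Lower bounds.** Use one group. Compare the instances $(\frac12,\frac14,\dots,\frac14)$ and $(\frac12,\frac34,\frac14,\dots,\frac14)$. Let $x$ be the larger of the two values of $EN_1$. Since $\mathrm{kl}(\frac14,\frac34)<1$, the divergence from the first experiment to the second is at most $x$.

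Apply the first standard fact to the event that arm 1 is selected at most $gT/2$ times. This gives $2x\ge\frac{gT}4e^{-x}$. Hence $e^{2x}\ge xe^x\ge gT/8$, and $E\ell_1\ge\frac12\log(gT/8)$ on one of the two instances.

Next, draw the first mean uniformly from $[\frac58,\frac34]$ and the others uniformly from $[\frac14,\frac38]$, independently. Apply Lemma 4 with $n=gT$ and $\epsilon=1/(256K\sqrt n)$. At each step, the probability that some coordinate has error at most $\epsilon$ is at most $1/8$. Some instance therefore has $E\ell_1\ge\frac78gT\epsilon^p\gtrsim(gT)^{1-p/2}$. ∎

### Proof of Theorem 2

**(a)** Use two groups, which requires $2g\le M$. Set $\mu_1^1=\frac58$ and $\mu_1^2=\frac34$. Draw all other means independently and uniformly from $[\frac14,\frac38]$, and call their collection $\theta$. Put
$$n=\lceil(gT)^\beta\rceil,\qquad\epsilon=\frac1{256K\sqrt n}.$$

Call step $t$ *good* if $\mathrm{Dist}(\tilde\mu(t),\mu^j)\le\epsilon^p$ for both $j$. Since $2\epsilon<1/8$, coordinate 1 cannot be within $\epsilon$ of both best means. A good step therefore has $|\tilde\mu_i(t)-\mu_i^j|\le\epsilon$ for some $j$ and some $i\ge2$. For $i\ge2$ we have $N_{j,i}\le N_1+N_2$, so Lemma 4 and a union bound give
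$$P(N_1+N_2\le n,\ t\text{ is good})\le64K\epsilon\sqrt n=\tfrac14 .$$

Let $Z$ be the fraction of good steps multiplied by $1\{N_1+N_2\le n\}$. Then $EZ\le1/4$. By Markov's inequality, the set $S_T=\{\theta:E[Z\mid\theta]\le1/2\}$ has prior probability at least $1/2$.

In every execution,
$$\ell_1+\ell_2\ge\min\{n,gT\epsilon^p\}\,(1-Z).$$
Indeed, if $N_1+N_2>n$, the left side exceeds $n$. Otherwise exactly $T(1-Z)$ steps are not good, and each contributes at least $g\epsilon^p$.

Since $n\le2(gT)^\beta$ and $1-\beta p/2=\beta$, the minimum is $\gtrsim(gT)^\beta$. For every $\theta\in S_T$, some $j$ thus has $E[\ell_j\mid\theta]\gtrsim(gT)^\beta$. This proves the first claim.

The prior does not depend on $T$, so $P(\limsup_TS_T)\ge1/2$. Choose a $\theta$ that belongs to infinitely many $S_T$. One of the two values of $j$ works for infinitely many of those $T$. The instance $\mu^j$ with honest set $G_j$ proves the second claim.

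**(b)** We continue from the burn-in step of Theorem 1. Consider a mature epoch.

If $Q_H$ is an owner, then on $\mathcal E$, Lemma 1(ii) bounds the error of coordinate $i^*$ by $(6K+1)\rho(\tau/2)$. The error is also at most 1, and there are no honest committee pulls. The contribution is $\lesssim h\tau\min\{1,\Lambda/\tau\}^{p/2}$.

Otherwise $M_H$ lies in a non-owner cluster. This event is determined at mid-epoch. Since all losses are nonnegative, we may drop the indicator of $\mathcal E$ and condition only on the history at that time. Lemma 1(iii) supplies the hypothesis of Lemma 2.

Honest participants belong to no other cluster, so they make at most $An$ committee pulls. Every vector in the returned list has one coordinate published, so $\mathrm{Dist}$ is at most $\min_{z\in\mathcal L}\|z-\mu\|_\infty^p$. The expected contribution is at most
$$An+4h\tau An^{-p/2}\lesssim(h\tau)^\beta+h\tau^{1-p/2}.\tag{3}$$
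Here we used $h\le M<(K+1)h$ and
$$\tfrac12\min\{(M\tau)^\beta,\tau/(KA)\}\le n\le(M\tau)^\beta .$$

Finally, sum the bounds for both cases over the scales. The terms $(h\tau)^\beta$ form a geometric series, and (2) bounds the rest because $\Lambda\ge1$. ∎

### Proof of Theorem 3

Use $K+1$ groups, indexed by $j=0,\dots,K$, with
$$\mu_1^j=\frac58+\frac j{8K},\qquad\mu_i^j=\frac14+\frac j{8K}\quad(i\ge2).$$
Each coordinate of $\tilde\mu(t)$ is at distance less than $1/(16K)$ from the corresponding mean of at most one instance. At every step, some instance therefore has $\mathrm{Dist}\ge(16K)^{-p}$. Thus $\sum_j\ell_j\ge gT(16K)^{-p}$, and $E\ell_j\gtrsim gT$ for some $j$.

For the upper bound, BC-List loses at most $2h$ per step. ∎

### Proof of Theorem 4

The preceding lower bounds on $E\ell_j$ use one, two and $K+1$ groups of size $g$, respectively. Apply the second part of Lemma 3 to each. ∎

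### Proof of Theorem 5

In this proof, $\mathrm{Dist}$ denotes the $q$-th smallest of the coordinate costs.

**(a)** Use one group, with first mean $3/4$ and the other means independent and uniform on $[\frac14,\frac38]$. Call a step good if its cost is at most $\epsilon^p$. Since $q\ge2$, a good step has an $\epsilon$-accurate coordinate $i\ge2$. The proof of Theorem 2(a) now applies with $N_2=\ell_2=0$.

**(b)** Keep the epochs and the arm selection of BC-List. In each epoch, run $\mathrm{Decode}([M],k,\gamma,n)$, with $n$ defined as before using $A(K,p,\gamma)$. Give each returned vector $q$ coordinates of its own, which is possible because $kq\le K$. The cost is again at most $\min_{z\in\mathcal L}\|z-\mu\|_\infty^p$. The burn-in bound, (3) and (2) give the claim, with constants that now also depend on $\gamma$.

**(c)** Use $k+1$ of the instances from the proof of Theorem 3. An instance has cost below $(16K)^{-p}$ only if $q$ coordinates have error less than $1/(16K)$ for it. No coordinate does this for two instances. Since $(k+1)q>K$, some instance pays at least $(16K)^{-p}$ at every step. Lemma 3 completes the proof.

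**(d)** Let $\epsilon=T^{-1/(p+2)}/8$ and $\mu=(\frac34,\frac14,\dots,\frac14)$. Obtain $\mu'$ by raising the second mean by $2\epsilon$. Both Bernoulli instances have means and gaps at least $1/4$.

In experiment $P$, a set $G$ of $h$ participants runs the protocol on $\mu$, and the other $h-1$ run it on $\mu'$. Let $R$ be the regret when $G$ is honest and $\mu$ is the true instance. By (1), some $m\in G$ selects arm 2 at most $4R/h$ times in expectation.

In experiment $P'$, only participant $m$ is switched to $\mu'$. Now $h$ participants run on $\mu'$. Let $R'$ be the regret when they are honest and $\mu'$ is the true instance. Using $\mathrm{kl}(u,u')\le(u-u')^2/(u'(1-u'))$, we obtain
$$\mathrm{KL}(P\|P')\le\frac{4R}h\cdot\frac{4\epsilon^2}{3/16}\le\frac{86R\epsilon^2}h .$$

If $R>h/(172\epsilon^2)$, then $R\gtrsim hT^\beta$. Otherwise Pinsker's inequality bounds the total variation distance by $1/2$. In that case, for every $t$,
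$$P\big(\tilde\mu_2(t)\ge\tfrac14+\epsilon\big)+P'\big(\tilde\mu_2(t)<\tfrac14+\epsilon\big)\ge\tfrac12 .$$
Each event forces a maximum error of at least $\epsilon$ in its experiment. By (1), $R+R'\ge hT\epsilon^p/8\gtrsim hT^\beta$. ∎
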